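\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathcal L}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Stochastic Amplitude Flow solves every injective real phase retrieval problem, but not every complex one}
\author{Claude}
\date{Autonomous unpublished manuscript}

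\begin{document}
\maketitle

\begin{abstract}
For a general measurement matrix, the known global guarantees for Stochastic Amplitude Flow (SAF) concern only critical points. We ask whether SAF finds the object itself whenever the measurements are injective. For real matrices it does. With a small constant step size, or with step sizes that vanish more slowly than $1/\log t$, SAF on single rows recovers every object from every starting point almost surely, even if the loss has spurious local minima. Hence, global convergence is equivalent to injectivity and holds for generic matrices with $2d-1$ rows. For noisy data the limiting error is at most proportional to the noise. The scale $1/\log t$ is sharp, and the waiting time can be exponential in the inverse step size. For complex matrices the answer is negative. In every dimension $d\ge2$ there are injective problems on which the Kaczmarz method and Ptychographic Iterative Engine are trapped for every order of the updates and all relaxation parameters in $[0,1]$.
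\end{abstract}

\section{Introduction}

Detectors in diffraction imaging record the intensity of a wave and lose its phase. The resulting inverse problem, phase retrieval, asks for a vector $x$ in $\R^d$ or $\CC^d$, given a matrix $A$ with $m$ rows and the data
\begin{equation}\label{eq:meas}
y=|Ax|^2+n ,
\end{equation}
where $n$ is noise. We call $A$ \emph{injective} if $|Ax|$ determines every $x$ up to a unimodular factor. Real injective matrices are characterized by the complement property, which generic matrices have as soon as $m\ge 2d-1$ \cite{BCE}. In the complex case, generic matrices with $m\ge4d-4$ are injective \cite{CEHV}.

A cheap way to look for $x$ is stochastic gradient descent for the amplitude loss
\begin{equation}\label{eq:loss}
\LL(z)=\norm{\,|Az|-\sqrt y\,}^2,
\end{equation}
known as Stochastic Amplitude Flow (SAF). It includes the Kaczmarz method \cite{Wei} and, as shown by Melnyk \cite{Mel}, Ptychographic Iterative Engine (PIE) \cite{RF}. Recovery guarantees for these methods assume much more than injectivity. Linear convergence is known from a good initial guess, for Gaussian-type matrices or under quantitative local regularity conditions \cite{WGC,JG,TV1,ZY,HW}. Tan and Vershynin \cite{TV2} removed the initial guess in a real model where each iteration receives a fresh, rotationally invariant measurement. For an arbitrary matrix and an arbitrary starting point, Melnyk \cite[Theorem 3.7, Corollary 3.8]{Mel} proved that $\LL(z^t)$ converges and that the gradient vanishes along a subsequence, for step sizes with $\sum\mu_t=\infty$ and $\sum\mu_t^2<\infty$.

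Since \eqref{eq:loss} can have spurious local minima, this may look like the best possible result at that level of generality. However, at a spurious minimum only the sum of the sampled gradients vanishes. If the step size is not sent to zero too quickly, the iterates keep moving. This suggests the following question.
\begin{quote}
\emph{Is injectivity of $A$ alone enough for SAF to find the object from every starting point?}
\end{quote}

The general theory of stochastic gradient descent does not decide it. Wojtowytsch \cite{Woj} proves global convergence for noise that can jump into a neighborhood of the minimizers. Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM} estimate the time needed to reach a global minimum, assuming that all transitions between critical components are possible. In SAF the only randomness is a choice among finitely many short steps. For noise of this kind, Shirokoff and Zaleski \cite{SZ} show that the global minimum may be out of reach. Reachability is therefore the point that has to be proved.

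Our contribution has two parts. Firstly, we answer the question positively for all real matrices (Theorem \ref{thm:main}). No randomness of $A$, oversampling or initialization is needed, and the result is stable under arbitrary noise. The proof constructs an order of updates that leads from any point to $\pm x$. It pushes the iterate out of the slabs $\{|(Az)_j|<\sqrt{y_j}\}$, uses the complement property to find a spanning set of correct signs, and then approaches the object while protecting these signs. The decay of the step sizes has a threshold at the order $1/\log t$, familiar from simulated annealing \cite{Haj}. In particular, the polynomially decaying schedules of \cite{Mel} can fail where a constant step size succeeds. These results describe the limit of the iterates and do not give a polynomial running time.

Secondly, we answer the question negatively for complex matrices, both for the Kaczmarz method and for PIE with all shifts of the window. Near-ambiguities and stagnation of alternating projections are well documented \cite{BEGM}. We show that a near-ambiguity of an injective problem can confine every sequence of single updates.

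Section \ref{sec:prelim} fixes the algorithm and recalls the complement property. Section \ref{sec:results} states the results, with the Kaczmarz method and PIE treated in Sections \ref{sec:kacz} and \ref{sec:pie}. The proofs are collected in Section \ref{sec:proofs}.

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$ and $s_+=\max\{s,0\}$. The symbol $\norm{\cdot}$ stands for the Euclidean norm of a vector and the spectral norm of a matrix, and $e_k$ are the standard basis vectors. Absolute values, square roots, the product $\circ$ and $\sgn u=u/|u|$ act entrywise. The error is measured by
\[
\dist(z,x)=\min_{|\gamma|=1}\norm{z-\gamma x},
\]
where $\gamma=\pm1$ in the real case. We always assume that $y\ge0$ and that $A$ has no zero row.

\section{Stochastic Amplitude Flow and injectivity}\label{sec:prelim}

Let $A\in\R^{m\times d}$ have the rows $A_j^T$, and normalize
\[
a_j=A_j/\norm{A_j},\qquad b_j=\sqrt{y_j}/\norm{A_j},\qquad j\in[m].
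\]
As in \cite{JG} we set $\sgn 0=1$. The sign of a row does not affect the data, and we choose it so that the first nonzero entry of each $a_j$ is positive. This only fixes how ties are broken. Define
\[
s_j(z)=\sgn\ip{a_j}{z},\qquad \rho_j(z)=\ip{a_j}{z}-b_js_j(z),\qquad T_j^\theta z=z-\theta\rho_j(z)a_j .
\]

Fix a batch size $K\ge1$ and a probability vector $p$ with positive entries, and put $\omega_j=\norm{A_j}^2/p_j$. SAF with blocks consisting of single rows \cite[Section 3]{Mel} is the iteration
\begin{equation}\label{eq:SAF}\tag{SAF}
z^{t+1}=z^t-\mu_tg^t,\qquad g^t=\frac1K\sum_{k\in[K]}\omega_{r_{t,k}}\,\rho_{r_{t,k}}(z^t)\,a_{r_{t,k}},
\end{equation}
where $z^0\in\R^d$, $\mu_t>0$, and the indices $r_{t,k}$ are independent with law $p$. The conditional mean of $g^t$ is the generalized Wirtinger gradient
\[
\nabla_z\LL(z^t)=A^T\bigl(Az^t-\sqrt y\circ\sgn(Az^t)\bigr).
\]
We use the normalized step sizes
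\[
\lambda_t=\mu_t\max_j\omega_j .
\]
The Kaczmarz method is the case $K=1$, $p_j=\norm{A_j}^2/\norm A_F^2$ and $\lambda_t=1$.

\begin{remark}
The convention in \cite{Mel} is $\sgn0=0$, which makes the origin a fixed point. If $\lambda_t<1$ for all $t$, each step is piecewise affine with finitely many invertible pieces. For a given schedule, the starting points from which some sequence of indices produces a tie then lie in a countable union of hyperplanes. For all other starting points the two conventions give the same iterates.
\end{remark}

We say that $J\subseteq[m]$ \emph{spans} if $\{a_j\}_{j\in J}$ spans $\R^d$. Injectivity enters only through the following criterion.

\begin{theorem}[Complement property, \cite{BCE}]\label{thm:cp}
A real matrix $A$ is injective if and only if, for every $J\subseteq[m]$, at least one of $J$ and $[m]\setminus J$ spans.
\end{theorem}

For an injective $A$, let $\Gamma\ge1$ be the smallest number such that
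\begin{equation}\label{eq:Gamma}
\norm h\le\Gamma\max_{j\in J}|\ip{a_j}h|\qquad\text{for all }h\in\R^d\text{ and all spanning }J,
\end{equation}
and set
\[
\lambda_*=\frac1{200\,m^2\Gamma^4}.
\]

\section{Global convergence}\label{sec:results}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $A\in\R^{m\times d}$ be injective. There is a constant $C$, depending only on $A$, with the following property. Suppose that
\begin{equation}\label{eq:steps}
\lambda_t\le\lambda_*\ \text{ for all large }t\qquad\text{and}\qquad\lambda_t\log t\to\infty .
\end{equation}
Then, for all $x,z^0\in\R^d$ and all $y\ge0$, the iterates of \eqref{eq:SAF} satisfy
\begin{equation}\label{eq:main}
\limsup_{t\to\infty}\dist(z^t,x)\le C\,\norm{\sqrt y-|Ax|}_\infty\qquad\text{almost surely.}
\end{equation}
In particular, $\dist(z^t,x)\to0$ almost surely if $y=|Ax|^2$.
\end{theorem}

There is no smallness assumption on the noise. Taking for $x$ a global minimizer of $\LL$ gives
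\[
\limsup_{t\to\infty}\LL(z^t)\le(1+C\norm A)^2\min\LL\qquad\text{almost surely}
\]
for arbitrary data. Condition \eqref{eq:steps} holds for every constant $\lambda_t\le\lambda_*$. It also holds for $\mu_t=1/\sqrt{\log(t+2)}$, whatever the matrix is. Thus, a single schedule solves all injective real problems, and injectivity has an algorithmic characterization.

\begin{corollary}\label{cor:iff}
Let $A\in\R^{m\times d}$, fix $p$ and $K$, and let $\mu_t\to0$ with $\mu_t\log t\to\infty$. Say that SAF succeeds if, for all $x,z^0\in\R^d$ and $y=|Ax|^2$, we have $\dist(z^t,x)\to0$ almost surely. The following are equivalent.
\begin{enumerate}
\item[(i)] $A$ is injective.
\item[(ii)] SAF succeeds with every sufficiently small constant step size.
\item[(iii)] SAF succeeds with the step sizes $\mu_t$.
\end{enumerate}
\end{corollary}

In particular, SAF succeeds for generic matrices with $m=2d-1$, the smallest number of measurements for which any method can recover all objects. For a constant step size, the convergence is linear after a waiting time.

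\begin{theorem}\label{thm:rate}
Let $A\in\R^{m\times d}$ be injective with smallest singular value $\sigma$. Let $x\ne0$, $y=|Ax|^2$, $z^0\in\R^d$, and let $\mu_t=\mu$ be such that $\lambda_t\le\lambda_*$. There are a stopping time $H$ and a constant $c$, independent of $\mu$, such that
\[
\E H\le e^{c/\mu}\qquad\text{and}\qquad\E\dist^2(z^{H+t},x)\le(1-\mu\sigma^2)^t\norm x^2,\quad t\ge0 .
\]
Moreover, $\E\dist^2(z^t,x)$ decays geometrically in $t$.
\end{theorem}

The next statement shows that neither the order $e^{c/\mu}$ nor the scale $1/\log t$ can be improved.

\begin{proposition}\label{prop:slow}
Let $A\in\R^{m\times d}$ have rank $d$. Suppose that $\nabla_z\LL(v)=0$, that $\LL(v)>0$ and that $Av$ has no zero entry. There are $r,c>0$ such that $\LL\ge\LL(v)$ on the ball $\norm{z-v}\le r$ and the following holds. If $\norm{z^0-v}\le r/2$ and $\bar\mu_s:=\sup_{t\ge s}\mu_t\le c$ for all $s$, then
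\[
\PP\bigl(\norm{z^t-v}>r\text{ for some }t\le T\bigr)\le\sum_{s=0}^{T-1}e^{-c/\bar\mu_s}.
\]
Consequently, for a constant step size $\mu\le c$ this probability is at most $Te^{-c/\mu}$. If $\mu_t\le c/(3\log(t+2))$ for all $t$, the iterates stay in the ball forever with probability at least $3/4$.
\end{proposition}

Such points exist already for $d=2$. The matrix with rows $(1,0)$, $(0,1)$, $(1,1)$ is injective. For $x=(1,1)^T$ and $y=|Ax|^2$, the point $v=(5/3,-1/3)^T$ satisfies the assumptions with $\LL(v)=4/3$. The last part of the proposition applies to the schedules $\mu(1+t)^{-1/2-\theta}$ of \cite[Corollary 3.6]{Mel} when $\mu$ is small.

\begin{remark}\label{rem:unique}
Injectivity cannot be replaced by uniqueness of the object at hand. Let $A$ have the rows $e_1^T,e_2^T,e_3^T$ and $(1,1,1)$, and let $x=(1,-1-\epsilon,3)^T$ with a small $\epsilon>0$. Then $|Ax|$ determines $\pm x$. Nevertheless, SAF with $\lambda_t\le1$, started near $v=(-1,1+\epsilon,3)^T$, stays away from $\pm x$ for every sequence of indices.
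\end{remark}

\subsection{The Kaczmarz method}\label{sec:kacz}

Theorem \ref{thm:main} covers the real Kaczmarz method with a small relaxation parameter. We do not know whether its conclusion holds for $\lambda_t\equiv1$. It is enough, however, that short steps are taken occasionally.

\begin{corollary}\label{cor:random}
Let $A\in\R^{m\times d}$ be injective. Let the $\lambda_t\in(0,1]$ be independent and identically distributed, independent of the indices, with $\PP(\lambda_t\le\lambda_*)>0$. Then \eqref{eq:main} holds for all $x$, $y$ and $z^0$.
\end{corollary}

For instance, one may take the full Kaczmarz step with probability $0.99$ and draw $\lambda_t$ uniformly from $(0,1]$ otherwise. This rule requires no knowledge of $\Gamma$.

We now turn to $A\in\CC^{m\times d}$. To treat the Kaczmarz method and PIE together, split $A$ into row blocks $A_1,\dots,A_R$ with data $y^1,\dots,y^R$, and consider
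\begin{equation}\label{eq:block}
z^{t+1}=z^t-\frac{\alpha_t}{\norm{A_{r_t}}^2}A_{r_t}^*\bigl(A_{r_t}z^t-\sqrt{y^{r_t}}\circ\sgn(A_{r_t}z^t)\bigr)
\end{equation}
for arbitrary sequences $r_t\in[R]$ and $\alpha_t\in[0,1]$. This covers every realization of SAF with $K=1$ and $\mu_t\norm{A_r}^2\le p_r$ for all $r$. For blocks consisting of single rows, it is the relaxed Kaczmarz method.

If $Az$ has no zero entry, the derivative of $z\mapsto|Az|$ is the real-linear map
\[
D(A,z):\CC^d\to\R^m,\qquad D(A,z)h=\RE\bigl(\overline{\sgn(Az)}\circ Ah\bigr).
\]
It annihilates $iz$, so its rank is at most $2d-1$. We call a pair $(\hat A,v)$ \emph{transversal} if
\begin{itemize}
\item $\hat Av$ has no zero entry and $D=D(\hat A,v)$ has rank $2d-1$;
\item for every union of blocks $I\subseteq[m]$, the map $D_I$ formed by the rows in $I$ is onto $\R^I$ or has rank $2d-1$.
\end{itemize}

\begin{theorem}\label{thm:trap}
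Let $(\hat A,v)$ be transversal. For every $\epsilon>0$ there is $\delta>0$ such that, if
\[
\norm{A-\hat A}\le\delta,\qquad\norm{\sqrt y-|\hat Av|}\le\delta,\qquad\dist(z^0,v)\le\delta,
\]
then every sequence \eqref{eq:block} satisfies $\dist(z^t,v)\le\epsilon$ for all $t\ge0$.
\end{theorem}

The perturbed equations need not have a solution near $v$. We apply the theorem to a matrix $\hat A$ that confuses $v$ with another object $x$, and to an injective perturbation $A$.

\begin{corollary}\label{cor:kacz}
Let $d\ge2$ and $m\ge4d-4$. There are a unit vector $x\in\CC^d$ and nonempty open sets $\mathcal A\subset\CC^{m\times d}$ and $U\subset\CC^d$ with the following property. For $A\in\mathcal A$, $y=|Ax|^2$ and $z^0\in U$, the Kaczmarz method satisfies $\dist(z^t,x)\ge1$ for all $t$, for every order of the rows and all $\alpha_t\in[0,1]$. Generic members of $\mathcal A$ are injective.
\end{corollary}

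\begin{remark}
This construction has no real counterpart. If $\hat A$, $v$ and $x$ are real with $|\hat Av|=|\hat Ax|$ and $v\ne\pm x$, each row is orthogonal to $v-x$ or to $v+x$. An injective perturbation requires $m\ge2d-1$, and then one of these two groups has at least $d$ rows. They are neither independent nor spanning, so the real analogue of transversality fails.
\end{remark}

\subsection{Ptychographic Iterative Engine}\label{sec:pie}

Index vectors by $\mathbb Z_d$, let $F$ be the discrete Fourier matrix, and let $(S_rw)_n=w_{n-r}$. Ptychography with a window $w\in\CC^d$ and all $d$ shifts corresponds to the blocks
\begin{equation}\label{eq:stft}
A_r=F\diag(S_rw),\qquad r\in\mathbb Z_d .
\end{equation}
For these blocks, \eqref{eq:block} is the PIE iteration with parameters $\alpha_t$ \cite[Theorem 3.12]{Mel}.

\begin{corollary}\label{cor:pie}
Let $d\ge2$. There are a unit vector $x\in\CC^d$ and nonempty open sets $\mathcal W,U\subset\CC^d$ with the following property. For every $w\in\mathcal W$ the matrix \eqref{eq:stft} is injective. Yet, for $y=|Ax|^2$ and $z^0\in U$, PIE satisfies $\dist(z^t,x)\ge1$ for all $t$, for every order of the shifts and all $\alpha_t\in[0,1]$.
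\end{corollary}

In this example the data are exact and $xx^*$ can be computed from them by linear inversion. Still, no scan order or schedule with $\alpha_t\le1$ lets PIE recover $x$ from a start in $U$.

\section{Proofs}\label{sec:proofs}

\subsection{Products of relaxed projections}

Part (i) of the first lemma is a version of the boundedness theorems of Aharoni, Duchet and Wajnryb \cite{ADW} and Meshulam \cite{Mes}. Part (ii) is a version of the absolute convergence theorem of G\"unt\"urk and Thao \cite{GT}. We need both with uniform constants and include a proof.

\begin{lemma}\label{lem:bounded}
For unit vectors $a_1,\dots,a_m$ in a real Euclidean space there is $M\ge1$ with the following property. Let
\[
h^{t+1}=h^t-\sum_{j\in[m]}\theta_{t,j}\bigl(\ip{a_j}{h^t}-\zeta_{t,j}\bigr)a_j,
\]
where $\theta_{t,j}\ge0$, $\sum_j\theta_{t,j}\le1$ and $|\zeta_{t,j}|\le\epsilon$.
\begin{enumerate}
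\item[(i)] We have $\norm{h^t}\le\norm{h^0}+M\epsilon$ for all $t$.
\item[(ii)] If $\epsilon=0$, then $\sum_t\sum_j\theta_{t,j}|\ip{a_j}{h^t}|\le M\norm{h^0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The maps $Q_t=\mathrm{Id}-\sum_j\theta_{t,j}a_ja_j^T$ have norm at most one, so we may assume $h^0=0$ and $\epsilon=1$. With the numbers $\zeta_{s,j}$ held fixed, $h^t$ is affine in each vector $(\theta_{s,j})_j$. By convexity of the norm it suffices to consider extreme values of these vectors. Each nontrivial step then has the form $h\mapsto P_jh+\zeta a_j$ with $P_j=\mathrm{Id}-a_ja_j^T$ and $|\zeta|\le1$.

For a finite word of such steps, let $V$ be the span of its vectors, call $k=\dim V$ its rank, and let $Q$ be the product of its projections. Let $\tau\in(0,1]$ be the least positive distance from one of the $a_j$ to the span of a subfamily. We show by induction on $k$ that
\begin{equation}\label{eq:contract}
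\norm{Qh}^2\le(1-\delta_k)\norm h^2\quad\text{for }h\in V,\qquad\delta_k=(\tau^2/3)^k,
\end{equation}
and that the word maps $0$ to a vector of norm at most some $M_k$. For $k=0$ take $M_0=0$.

Call a word of rank $k$ minimal if it consists of a word of rank $k-1$, with span $V'$ and product $Q'$, followed by one vector $a\notin V'$. For such a word write $h\in V$ as $h'+h''$ with $h'\in V'$ and $h''\perp V'$. Then $Q'h=Q'h'+h''$ and
\[
\norm h^2-\norm{Qh}^2\ge\delta_{k-1}\norm{h'}^2+\ip a{Q'h}^2 .
\]
Since $V'$ has codimension one in $V$, we have $\tau\norm{h''}\le|\ip a{h''}|\le|\ip a{Q'h}|+\norm{h'}$. Hence
\[
\norm h^2\le3\tau^{-2}\bigl(\norm{h'}^2+\ip a{Q'h}^2\bigr),
\]
which gives \eqref{eq:contract} for minimal words. Any word of rank $k$ is a concatenation of minimal words of rank $k$ and a remainder of smaller rank, so \eqref{eq:contract} holds in general. Each minimal word maps $h\in V$ to a vector of $V$ with norm at most $(1-\delta_k/2)\norm h+M_{k-1}+1$. Therefore, $M_k=2(M_{k-1}+1)/\delta_k+M_{k-1}$ completes the induction.

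(ii) Put $\zeta'_{s,j}=\sgn\ip{a_j}{h^s}$. As the $Q_s$ are symmetric,
\[
\sum_{s<t}\sum_j\theta_{s,j}|\ip{a_j}{h^s}|=\Bigl\langle\sum_{s<t}Q_0\cdots Q_{s-1}\sum_j\theta_{s,j}\zeta'_{s,j}a_j,\ h^0\Bigr\rangle .
\]
The first vector on the right is obtained by running the recursion from $0$, with errors $\zeta'$, in the order $s=t-1,\dots,0$. By (i) its norm is at most $M$.
\end{proof}

To apply the lemma to SAF, choose a center $v\in\R^d$ and define
\begin{equation}\label{eq:zeta}
\zeta_j(z,v)=\ip{a_j}{z-v}-\rho_j(z)=b_js_j(z)-\ip{a_j}v .
\end{equation}
If $\lambda_t\le1$, then $h^t=z^t-v$ follows the recursion of Lemma \ref{lem:bounded} with $\zeta_{t,j}=\zeta_j(z^t,v)$. Here $\theta_{t,j}$ is $\mu_t\omega_j/K$ times the number of occurrences of $j$ in the batch. Taking $v=0$ shows that, if $\lambda_t\le1$ for $t\ge t_0$, then
\begin{equation}\label{eq:apriori}
\norm{z^t}\le\norm{z^{t_0}}+M\max_jb_j,\qquad t\ge t_0 .
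\end{equation}

\subsection{Steering the iterates to the object}

In this subsection $A$ is real and injective. We fix $x$, put $c_j=|\ip{a_j}x|$, and fix $\nu>0$ with $|b_j-c_j|\le\nu$ for all $j$. By \eqref{eq:zeta},
\begin{equation}\label{eq:errors}
|\zeta_j(z,x)|\le\nu\ \text{ if }s_j(z)=s_j(x),\qquad|\zeta_j(z,x)|\le2c_j+\nu\ \text{ always.}
\end{equation}
The core of the paper is the following deterministic statement. Let $C_1=200m\Gamma^4$.

\begin{proposition}\label{prop:steer}
For every $R_0>0$ there are a number $\Theta>0$ and a rule selecting $j_t\in[m]$ from $z^0,\dots,z^t$ with the following property. Let $\norm{z^0}\le R_0$ and $z^{t+1}=T_{j_t}^{\theta_t}z^t$ with arbitrary $\theta_t\in(0,\lambda_*]$. If $\theta_0+\dots+\theta_{t-1}\ge\Theta$, then $\dist(z^s,x)\le C_1\nu$ for some $s\le t$.
\end{proposition}

The rule uses two kinds of steps. The first is the largest-residual step of the classical relaxation method \cite{Agm}.

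\begin{lemma}[Pull]\label{lem:pull}
Let $z,v\in\R^d$ and $0<\theta\le1$. For every $j$,
\begin{equation}\label{eq:onestep}
\norm{T_j^\theta z-v}^2\le\norm{z-v}^2-\theta\bigl(\ip{a_j}{z-v}^2-\zeta_j(z,v)^2\bigr).
\end{equation}
Suppose that $|\zeta_j(z,v)|\le\epsilon$ for all $j$ in a spanning set $J$ and that $\norm{z-v}\ge2\Gamma\epsilon$. Then there is $j\in J$, independent of $\theta$, with
\[
\norm{T_j^\theta z-v}^2\le\Bigl(1-\frac\theta{2\Gamma^2}\Bigr)\norm{z-v}^2 .
\]
\end{lemma}

\begin{proof}
The step changes only the component $u=\ip{a_j}{z-v}$. It becomes $(1-\theta)u+\theta\zeta_j$, whose square is at most $(1-\theta)u^2+\theta\zeta_j^2$. This is \eqref{eq:onestep}. By \eqref{eq:Gamma}, some $j\in J$ has $|u|\ge\norm{z-v}/\Gamma\ge2\epsilon$, and then $u^2-\zeta_j^2\ge\frac34\norm{z-v}^2/\Gamma^2$.
\end{proof}

The second kind of step moves the iterate out of the slabs $|\ip{a_j}z|<b_j$, in the spirit of Bang's solution of the plank problem \cite{Bang}. For $S\subseteq[m]$ let
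\[
\psi_S(z)=\Bigl(\sum_{j\in S}\bigl(b_j-|\ip{a_j}z|\bigr)_+^2\Bigr)^{1/2}.
\]
This function is $\sqrt m$-Lipschitz. The Polyak--\L ojasiewicz inequality fails for $\LL$ \cite[Remark 3.10]{Mel}, but the next proof shows that it holds everywhere for the one-sided loss $\psi_S^2$.

\begin{lemma}[Push]\label{lem:push}
If $\psi_S(z)>0$, there is $j\in S$ with $\psi_S(z)/(m\Gamma)\le|\rho_j(z)|\le\psi_S(z)$ such that
\[
\psi_S(T_j^\theta z)\le\Bigl(1-\frac\theta{2m\Gamma^2}\Bigr)\psi_S(z)\qquad\text{for all }0<\theta\le(m\Gamma)^{-2}.
\]
\end{lemma}

\begin{proof}
Write $\psi=\psi_S(z)$, $s_j=s_j(z)$, $\xi_j=(b_j-|\ip{a_j}z|)_+$ and $g=\sum_{j\in S}\xi_js_ja_j$. Consider the polyhedron
\[
\{u\in\R^d:\ s_j\ip{a_j}u\ge1\text{ for all }j\in[m]\}.
\]
By our convention on ties, it contains a large multiple of $z+(\delta,\delta^2,\dots,\delta^d)^T$ for small $\delta>0$. It contains no line, so it has a vertex $u$. The constraints active at $u$ span, and \eqref{eq:Gamma} gives $\norm u\le\Gamma$. Consequently,
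\[
\Gamma\norm g\ge\ip gu\ge\sum_{j\in S}\xi_j\ge\psi .
\]
Since $\sum_{j\in S}\xi_js_j\ip{a_j}g=\norm g^2$, some $j\in S$ satisfies $\xi_js_j\ip{a_j}g\ge\norm g^2/m$. For this index $\psi\ge\xi_j\ge\norm g/m\ge\psi/(m\Gamma)$ and $\rho_j(z)=-s_j\xi_j$.

For any $h$ and $k$ we have $(b_k-|\ip{a_k}{z+h}|)_+\le(b_k-s_k\ip{a_k}{z+h})_+$. The function $s\mapsto s_+^2$ has a $2$-Lipschitz derivative, and hence
\[
\psi_S(z+h)^2\le\psi^2-2\ip gh+m\norm h^2 .
\]
With $h=\theta\xi_js_ja_j$ this yields
\[
\psi_S(T_j^\theta z)^2\le\Bigl(1-\frac{2\theta}{m\Gamma^2}+m\theta^2\Bigr)\psi^2\le\Bigl(1-\frac\theta{m\Gamma^2}\Bigr)\psi^2 .
\]
Taking square roots finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:steer}]
The rule has four stages. By the \emph{cost} of a collection of steps we mean the sum of their parameters $\theta_t$. We show that each stage is completed at a cost bounded in terms of $A$, $x$, $\nu$ and $R_0$. The current iterate is denoted by $z$.

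\emph{Stage 1: entering a bounded region.} We have $|\zeta_j(z,0)|=b_j\le\norm x+\nu$ for all $j$. Pull steps with $v=0$ and $J=[m]$ therefore lead, at bounded cost, to
\[
\norm z\le2\Gamma(\norm x+\nu).
\]
If $\norm x\le40m\Gamma^3\nu$, then $\norm{z-x}\le C_1\nu$ and we are done. Otherwise we rescale $x$, $z$, $b$ and $\nu$ so that $\norm x=1$. Then
\[
\nu<\frac\eta{2m\Gamma},\qquad\text{where }\eta=\frac1{20\Gamma^2},
\]
and we have $b_j\le2$ and $\norm z\le4\Gamma$.

\emph{Stage 2: leaving the slabs.} Apply push steps with $S=[m]$ until $\psi_{[m]}(z)\le\eta$. Initially $\psi_{[m]}\le2\sqrt m$, so the cost is bounded. A step has length at most $\theta\psi_{[m]}(z)$, which is at most $2m\Gamma^2$ times the decrease of $\psi_{[m]}$ in that step. The total length is thus at most $4m^{3/2}\Gamma^2$, and at the end of the stage
\[
\norm{z\pm x}\le9m^{3/2}\Gamma^2 .
\]

\emph{Stage 3: approaching the object with protected signs.} At the point $z$ just reached, define
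\[
N=\{j:\ c_j\le4\eta\},\qquad S_\pm=\{j\notin N:\ s_j(z)=s_j(\pm x)\}.
\]
These three sets partition $[m]$. By Theorem \ref{thm:cp}, one of $N\cup S_+$ and $N\cup S_-$ spans. Replacing $x$ by $-x$ if necessary, we assume that $N\cup S$ spans, where $S=S_+$. The set $S$ remains fixed from now on. At the start of the stage,
\begin{equation}\label{eq:inv}
\psi_S(z)\le2\eta,\qquad s_j(z)=s_j(x)\ \text{ for }j\in S,\qquad\norm{z-x}\le9m^{3/2}\Gamma^2 .
\end{equation}
Under \eqref{eq:inv}, the bounds \eqref{eq:errors} give $|\zeta_j(z,x)|\le\nu$ on $S$ and $|\zeta_j(z,x)|\le9\eta$ on $N\cup S$. As long as $\norm{z-x}>18\Gamma\eta$, we proceed as follows.
\begin{itemize}
\item If $\psi_S(z)>\eta$, take a push step for $S$.
\item If $\psi_S(z)\le\eta$, take a pull step with $v=x$, $J=N\cup S$ and $\epsilon=9\eta$.
\end{itemize}

Let us check that \eqref{eq:inv} is preserved. For every $j$,
\[
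|\rho_j(z)|=\bigl||\ip{a_j}z|-b_j\bigr|\le\norm{z-x}+\nu\le10m^{3/2}\Gamma^2 .
\]
Hence each step has length at most $10m^{3/2}\Gamma^2\lambda_*=\eta/\sqrt m$. For $j\in S$ we have $|\ip{a_j}z|\ge b_j-2\eta>\eta$, so no sign in $S$ changes. A push step decreases $\psi_S$, and a pull step raises it from at most $\eta$ to at most $2\eta$. A pull step decreases $\norm{z-x}$. The index of a push step satisfies $|\rho_j(z)|\ge\eta/(m\Gamma)\ge2\nu$, so that
\[
|\ip{a_j}{z-x}|\ge\nu\ge|\zeta_j(z,x)| .
\]
By \eqref{eq:onestep}, a push step does not increase $\norm{z-x}$ either. This proves that \eqref{eq:inv} persists.

Since $\norm{z-x}$ never increases and each pull step contracts it as in Lemma \ref{lem:pull}, the pull steps have bounded total cost. A pull step increases $\psi_S$ by at most $10m^2\Gamma^2\theta$, whereas a push step decreases it by at least $\eta\theta/(2m\Gamma^2)$. As $\psi_S\ge0$, the push steps have bounded total cost as well. The stage ends with
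\[
\norm{z-x}\le18\Gamma\eta<1/\Gamma .
\]

\emph{Stage 4: reaching the noise level.} Let $J=\{j:c_j\ge1/\Gamma\}$. By \eqref{eq:Gamma} with $h=x$, the complement of $J$ does not span. So $J$ spans by Theorem \ref{thm:cp}. Whenever $\norm{z-x}<1/\Gamma$, all $j\in J$ satisfy $s_j(z)=s_j(x)$ and thus $|\zeta_j(z,x)|\le\nu$. Pull steps with $v=x$ and $\epsilon=\nu$ now lead to $\norm{z-x}\le2\Gamma\nu\le C_1\nu$ at bounded cost.
\end{proof}

It remains to show that the iterates cannot get far from the object again. Some care is needed because the signs of small measurements may keep changing.

\begin{lemma}\label{lem:absorb}
Let $q=C_1+3M$. If $\norm{z^s-x}\le C_1\nu$ and $\lambda_t\le1$ for $t\ge s$, then every realization of \eqref{eq:SAF} satisfies $\norm{z^t-x}\le q^{m+1}\nu$ for all $t\ge s$.
\end{lemma}

\begin{proof}
One of the $m+1$ intervals $(q^k\nu,q^{k+1}\nu]$, $0\le k\le m$, contains none of the numbers $c_j$. Denote it by $(\beta,q\beta]$, and let $\norm{z-x}\le q\beta$. If $c_j>q\beta$, then $s_j(z)=s_j(x)$. Otherwise $c_j\le\beta$. In both cases \eqref{eq:errors} gives $|\zeta_j(z,x)|\le3\beta$. Thus, if $z^s,\dots,z^{t-1}$ lie within $q\beta$ of $x$, Lemma \ref{lem:bounded}(i) yields
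\[
\norm{z^t-x}\le C_1\nu+3M\beta\le q\beta .
\]
The claim follows by induction on $t$.
\end{proof}

\subsection{Proofs for real measurements}

Put $\kappa=\min_j\omega_j/\max_j\omega_j$ and $\pi_0=(\min_jp_j)^K$. For any prescribed $j$, all $K$ indices at time $t$ equal $j$ with probability at least $\pi_0$. In that case $z^{t+1}=T_j^\theta z^t$ with $\theta=\mu_t\omega_j\in[\kappa\lambda_t,\lambda_t]$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\nu>\max_j|b_j-c_j|$, and choose $t_0\ge1$ with $\lambda_t\le\lambda_*$ for $t\ge t_0$. The vector $z^{t_0}$ takes finitely many values. By \eqref{eq:apriori}, there is a deterministic $R_0$ with $\norm{z^t}\le R_0$ for all $t\ge t_0$. Take $\Theta$ from Proposition \ref{prop:steer}. Let $t_{k+1}$ be the first integer with
\[
\kappa\sum_{t_k\le t<t_{k+1}}\lambda_t\ge\Theta,
\]
and put $n_k=t_{k+1}-t_k$. Conditionally on the past at time $t_k$, the next $n_k$ batches follow the rule of Proposition \ref{prop:steer}, started from $z^{t_k}$, with probability at least $\pi_0^{n_k}$. Therefore,
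\begin{equation}\label{eq:product}
\PP\bigl(\dist(z^t,x)>C_1\nu\text{ for all }t_0\le t\le t_l\bigr)\le\prod_{k<l}(1-\pi_0^{n_k}).
\end{equation}

By minimality of $t_{k+1}$, we have $\kappa n_k\min_{t_k\le t<t_{k+1}}\lambda_t\le\Theta+1$. Together with $\lambda_t\log t\to\infty$, this gives $n_k=o(\log t_{k+1})$. For large $k$ we thus have $n_k\pi_0^{-n_k}\le t_{k+1}\le2t_k$, and
\[
\pi_0^{n_k}\ge\frac{n_k}{2t_k}\ge\frac12\log\frac{t_{k+1}}{t_k}.
\]
Hence $\sum_k\pi_0^{n_k}=\infty$, and the product in \eqref{eq:product} tends to zero. Almost surely, some iterate after time $t_0$ lies within $C_1\nu$ of $x$ or $-x$. Lemma \ref{lem:absorb}, applied to that vector, gives $\limsup_t\dist(z^t,x)\le q^{m+1}\nu$. Letting $\nu$ decrease to $\max_j|b_j-c_j|$ along a sequence proves \eqref{eq:main} with $C=q^{m+1}/\min_j\norm{A_j}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
By Theorem \ref{thm:main}, (i) implies (ii) and (iii). If $A$ is not injective, there are $x$ and $v\ne\pm x$ with $|Av|=|Ax|$. The iterates started at $v$ never move, so (ii) and (iii) fail.
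\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:random}]
The bound \eqref{eq:apriori} and Lemma \ref{lem:absorb} need only $\lambda_t\le1$. Choose $\lambda'>0$ with $\pi_1=\PP(\lambda'\le\lambda_t\le\lambda_*)>0$, and use time intervals of the fixed length $n=\lceil\Theta/(\kappa\lambda')\rceil$ in the proof of Theorem \ref{thm:main}. Each factor in \eqref{eq:product} is then replaced by $1-(\pi_0\pi_1)^n$, and the rest is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $r=\min\{c_j:c_j>0\}\le\norm x$, and let $H$ be the first time with $\dist(z^t,x)<r$. Apply Proposition \ref{prop:steer} with $\nu=r/(2C_1)$ and $R_0=\norm{z^0}+M\norm x$. The resulting $\Theta$ does not depend on $\mu$. With $n=\lceil\Theta/(\kappa\lambda_0)\rceil$, the argument for \eqref{eq:product} gives
\[
\PP(H>kn)\le(1-\pi_0^n)^k,\qquad\text{so that}\qquad\E H\le n\pi_0^{-n}\le e^{c/\mu}.
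\]

After time $H$ we can argue as for linear systems \cite{SV}. Suppose that $h^t=z^t-x$ has norm less than $r$; the case of $-x$ is the same. Then $\rho_j(z^t)=\ip{a_j}{h^t}$ for all $j$, including those with $c_j=0$. Hence $h^{t+1}=(\mathrm{Id}-\mu B_t)h^t$, where $B_t$ is independent of the past, $0\preceq\mu B_t\preceq\mathrm{Id}$ and $\E B_t=A^TA$. It follows that
\[
\norm{h^{t+1}}^2\le\norm{h^t}^2-\mu\ip{B_th^t}{h^t}.
\]
So the iterates stay in the ball, and the conditional expectation of $\norm{h^{t+1}}^2$ is at most $(1-\mu\sigma^2)\norm{h^t}^2$. This proves the second bound. Finally,
\[
\E\dist^2(z^t,x)\le(R_0+\norm x)^2\,\PP(H>t/2)+(1-\mu\sigma^2)^{t/2}\norm x^2,
\]
and both terms decay geometrically.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slow}]
Choose $r$ so that all signs $s_j$ are constant on the ball $\norm{z-v}\le r$. There,
\[
\LL(z)=\LL(v)+\norm{A(z-v)}^2,\qquad\nabla_z\LL(z)=A^TA(z-v),
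\]
and the stochastic gradients are bounded by some $B$. Let $\sigma$ be the smallest singular value of $A$, and take
\[
c=\min\Bigl\{\frac r{4B},\ \frac{7\sigma^2r^2}{288B^2}\Bigr\}.
\]
Put $h^t=z^t-v$ and $\Delta_t=\norm{h^{t+1}}^2-\norm{h^t}^2$. If $r/2<\norm{h^t}\le r$, then $|\Delta_t|\le3\mu_tBr$, and the conditional mean of $\Delta_t$ is at most
\[
-\mu_t\sigma^2r^2/2+\mu_t^2B^2\le-\mu_t\sigma^2r^2/4 .
\]
Fix $s$ and let $\beta=\sigma^2/(18B^2\bar\mu_s)$. By Hoeffding's lemma, for $t\ge s$ and $h^t$ in this annulus, the conditional mean of $e^{\beta\Delta_t}$ is at most
\[
\exp\bigl(-\beta\mu_t\sigma^2r^2/4+\tfrac92\beta^2\mu_t^2B^2r^2\bigr)\le1 .
\]
Thus $\exp(\beta\norm{h^t}^2)$, started at time $s+1$ and stopped outside the annulus, is a supermartingale.

If the iterates leave the ball by time $T$, there is a last $s<T$ before the exit with $\norm{h^s}\le r/2$. Then $r/2<\norm{h^{s+1}}\le3r/4$, and the annulus is next left through its outer boundary. For fixed $s$, the maximal inequality bounds the probability of this event by $\exp(-7\beta r^2/16)\le e^{-c/\bar\mu_s}$. Summing over $s$ gives the estimate. The last claim follows from $\sum_{s\ge0}(s+2)^{-3}<1/4$.
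\end{proof}

\begin{proof}[Proof of Remark \ref{rem:unique}]
Up to a global sign, a solution has the form $(\pm1,\pm(1+\epsilon),3)^T$. Its fourth amplitude is $3-\epsilon$, $3+\epsilon$, $5+\epsilon$ or $1-\epsilon$, and only $x$ gives the first value. On the ball $\norm{z-v}<1$ all signs are constant and $|\zeta_j(z,v)|\le2\epsilon$. If $\norm{z^0-v}<1/2$ and $\epsilon\le1/(4M)$, then Lemma \ref{lem:bounded}(i) and induction keep all iterates in this ball, while $\dist(v,x)>2$.
\end{proof}

\subsection{Proofs for complex measurements}

We regard $\CC^d$ as a real Euclidean space with inner product $\RE\ip\cdot\cdot$. Then $D(A,z)^*\xi=A^*(\sgn(Az)\circ\xi)$. Let $\Pi_r$ be the coordinate projection of $\R^m$ onto the $r$-th block, and let $\phi(z)=|Az|-\sqrt y$. Iteration \eqref{eq:block} becomes
\begin{equation}\label{eq:block2}
z^{t+1}=z^t-\alpha_t\norm{A_{r_t}}^{-2}D(A,z^t)^*\Pi_{r_t}\phi(z^t).
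\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:trap}]
It is enough to show that $\delta=\epsilon^2$ works for all small $\epsilon$. Suppose that it fails along a sequence $\epsilon\to0$. For each such $\epsilon$, choose $A$, $y$ and a trajectory violating the claim, and let $T$ be the first time with $\dist(z^T,v)>\epsilon$. All terms $O(\cdot)$ and $o(1)$ below refer to $\epsilon\to0$ and are uniform in $t\le T$.

\emph{Step 1: linearization.} Put $D=D(\hat A,v)$ and $G=DD^*$. Let $V(f)=\ip{G^\dagger f}f$, where $G^\dagger$ is the pseudoinverse. The kernel of $D$ is $\R iv$, and $V(Dh)=\norm h^2$ for $h\perp iv$.

A step from a point within distance $\epsilon$ of $v$ has length $O(\epsilon)$, so $\dist(z^t,v)=O(\epsilon)$ for $t\le T$. Near $v$, the iteration commutes with multiplication by a global phase, and $\phi$ is invariant under it. To analyze one step, we may therefore assume $z^t=v+h$ with $\norm h=\dist(z^t,v)$ and $h\perp iv$. Then $\phi(z^t)=Dh+O(\epsilon^2)$. Hence the vectors $f^t=\phi(z^t)/\epsilon$ are bounded, lie within $o(1)$ of the range of $G$, and satisfy
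\begin{equation}\label{eq:ends}
V(f^0)=o(1),\qquad V(f^T)\ge1-o(1).
\end{equation}
Integrating the derivative of $\phi$ along the step \eqref{eq:block2} gives, for $t<T$,
\begin{equation}\label{eq:pert}
f^{t+1}=f^t-(G+E_t)\xi^t,\qquad\xi^t=\alpha_t\norm{\hat A_{r_t}}^{-2}\Pi_{r_t}f^t,\qquad\norm{E_t}=o(1).
\end{equation}
Call $\ell_t=\norm{\xi^t}=O(1)$ the length of the step, and put $\chi_t=\ip{\xi^t}{f^t}=\ell_t\norm{\Pi_{r_t}f^t}$. The $r$-th block $D_r$ of $D$ satisfies $\norm{D_r}\le\norm{\hat A_r}$, so $\ip{G\xi^t}{\xi^t}\le\chi_t$. Also $\ip{G^\dagger f^t}{G\xi^t}=\chi_t+o(1)\ell_t$. Expanding $V$ yields
\begin{equation}\label{eq:V}
V(f^{t+1})\le V(f^t)-\chi_t+o(1)\ell_t .
\end{equation}

\emph{Step 2: a long stretch with little dissipation.} Let $t_0$ be the last time before $T$ with $V(f^{t_0})\le1/2$. By \eqref{eq:ends} and \eqref{eq:V}, $V$ increases by at least $1/2-o(1)$ between the times $t_0+1$ and $T$. Cut these steps into consecutive groups, closing a group as soon as its total length reaches $1$. A last incomplete group increases $V$ by at most $o(1)$. So $V$ increases over some complete group, consisting of the steps $s\le t<s'$. Its total length is $O(1)$, and \eqref{eq:V} gives
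\begin{equation}\label{eq:window}
V(f^s)>\frac12,\qquad\sum_{s\le t<s'}\ell_t\ge1,\qquad\sum_{s\le t<s'}\chi_t=o(1).
\end{equation}
After passing to a subsequence, $f^s\to f^*=Dh^*$ with $h^*\ne0$ and $h^*\perp iv$. Let $I$ be the union of the blocks on which $f^*$ vanishes. Choose $\gamma>0$ with $\norm{\Pi_rf^*}\ge2\gamma$ for all other blocks. The map $D_I$ annihilates both $h^*$ and $iv$, so its rank is less than $2d-1$. By transversality, $D_I$ is onto.

\emph{Step 3: a seminorm that controls the steps inside $I$.} For $f\in\R^I$, consider the unperturbed steps
\[
f\mapsto f-D_ID_I^*\xi,\qquad\xi=\alpha\norm{\hat A_r}^{-2}\Pi_rf,
\]
with $\alpha\in[0,1]$ and a block $r$ contained in $I$. Let $W(f)$ be the supremum of $\sum\norm\xi$ over all finite sequences of such steps starting at $f$. If $I$ is empty, put $W=0$.

We claim that $W$ is finite. Write $f=D_Ih$. A step replaces $h$ by $(\mathrm{Id}-\alpha\norm{\hat A_r}^{-2}D_r^*D_r)h$. This operator is a product of maps $\mathrm{Id}-\theta uu^T$ with $\theta\in[0,1]$, where $u$ runs through a fixed orthonormal eigenbasis of $D_r^*D_r$. Only finitely many vectors $u$ occur, so Lemma \ref{lem:bounded}(ii) bounds the total displacement $\sum\norm{D_I^*\xi}$ by a constant times $\norm h$. As $D_I^*$ is injective, the claim follows.

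Being a finite-valued supremum of seminorms, $W$ is a seminorm on $\R^I$ and hence Lipschitz. By its definition, an unperturbed step decreases $W$ by at least $\norm\xi$. Thus \eqref{eq:pert} gives, for small $\epsilon$,
\begin{equation}\label{eq:W}
W(f_I^{t+1})\le
\begin{cases}
W(f_I^t)-\ell_t/2,&\text{if block }r_t\text{ lies in }I,\\
W(f_I^t)+O(1)\ell_t,&\text{otherwise.}
\end{cases}
\end{equation}

\emph{Step 4: contradiction.} Let $s''$ be the first time in $[s,s']$ with $\norm{f^{s''}-f^*}>\gamma$, and put $s''=s'$ if there is none. For $s\le t<s''$, a step with a block outside $I$ has $\ell_t\le\chi_t/\gamma$. By \eqref{eq:window}, these steps have total length $o(1)$. Since $W(f_I^s)=o(1)$ and $W\ge0$, summing \eqref{eq:W} shows that the steps inside $I$ have total length $o(1)$ as well. Therefore,
\[
\sum_{s\le t<s''}\ell_t=o(1)\qquad\text{and}\qquad f^{s''}=f^*+o(1).
\]
The second relation forces $s''=s'$, and then the first contradicts \eqref{eq:window}.
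\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kacz}]
Let $\hat A_{j,k}=e^{i(k-1)\varphi_j}$ with $\varphi_j=2\pi j/m$, and take $v=e_1$ and $x=e_2$. All entries of $\hat Av$ and of $|\hat Ax|$ equal one, and
\[
(Dh)_j=\RE\sum_{k\in[d]}h_ke^{i(k-1)\varphi_j}.
\]
These are the samples of an arbitrary real trigonometric polynomial of degree at most $d-1$. Such polynomials interpolate any values at $2d-1$ distinct nodes. Hence any $2d-1$ rows of $D$ are independent, and $(\hat A,v)$ is transversal for the partition into single rows.

Take $\delta$ from Theorem \ref{thm:trap} with $\epsilon=\sqrt2-1$, and set
\[
\mathcal A=\{A:\norm{A-\hat A}<\delta\},\qquad U=\{z:\dist(z,v)<\delta\}.
\]
For $A\in\mathcal A$ and $y=|Ax|^2$ we have $\norm{\sqrt y-|\hat Av|}=\norm{|Ax|-|\hat Ax|}<\delta$. Thus $\dist(z^t,x)\ge\dist(v,x)-\epsilon=1$ for all $t$. Generic matrices with $m\ge4d-4$ rows are injective by \cite{CEHV}.
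\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pie}]
Let $\hat w_n=e^{i\varphi_n}$, where $\varphi_0,\dots,\varphi_{d-1},\pi$ are linearly independent over $\mathbb Q$. Let $\hat A$ be the matrix \eqref{eq:stft} for this window, and take $v=e_0$ and $x=e_1$. All entries of $|\hat Av|$ and $|\hat Ax|$ equal one. We have
\[
D_rh=\RE(Fu),\qquad\text{where }u_n=\hat w_{n-r}h_n/\hat w_{-r}.
\]
The map $h\mapsto Fu$ is a bijection of $\CC^d$, so each $D_r$ is onto. Moreover, $D_rh=0$ if and only if $u_n=-\overline{u_{-n}}$ for all $n$, that is,
\[
q_{n,r}h_n=-\overline{h_{-n}},\qquad q_{n,r}=\exp\bigl(i(\varphi_{n-r}+\varphi_{-n-r}-2\varphi_{-r})\bigr).
\]
For $n\ne0$, the only negative coefficient in the exponent is that of $\varphi_{-r}$. By rational independence, $q_{n,r}\ne q_{n,r'}$ for $r\ne r'$. So $D_rh=D_{r'}h=0$ forces $h_n=0$ for $n\ne0$ and $\RE h_0=0$. Any two blocks therefore have joint rank $2d-1$, and $(\hat A,v)$ is transversal. As in the previous proof, we obtain an open set $U$ such that $\dist(z^t,x)\ge1$ for all $z^0\in U$ and all windows in an open neighborhood of $\hat w$.

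For injectivity we use a known criterion, see \cite{BF}. For any window $w$,
\[
\frac1d\sum_{k\in\mathbb Z_d}e^{2\pi ink/d}\,|(A_rz)_k|^2=\sum_{l\in\mathbb Z_d}z_l\overline{z_{l-n}}\;w_{l-r}\overline{w_{l-r-n}} .
\]
As a function of $r$, the right-hand side is a cyclic correlation. Hence the data determine $zz^*$ if, for every $n$, the discrete Fourier transform of $(w_l\overline{w_{l-n}})_l$ has no zero. Each of these $d^2$ Fourier coefficients is a nonzero polynomial in $\RE w$ and $\IM w$, so the condition holds on a dense open set. We take for $\mathcal W$ its intersection with the neighborhood of $\hat w$ found above.
\end{proof}

\section{Conclusions}

For real measurements, the random choice of rows is enough to turn Amplitude Flow into a globally convergent and stable method, and the exact condition for this is injectivity. The step sizes have to be small and may decay only more slowly than $1/\log t$, and the waiting time can be exponential in the inverse step size. For complex measurements injectivity does not suffice, even for PIE with a complete scan. Two questions remain open. The first is whether Theorem \ref{thm:main} holds for the unrelaxed real Kaczmarz method, $\lambda_t\equiv1$. The second is which property of a complex matrix characterizes global convergence.

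\end{document}
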